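# Optimal Accuracy of Perturbed Projection Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a monotone $L$-Lipschitz operator on a closed convex subset of a Hilbert space, when each operator value carries an arbitrary error of norm at most $\epsilon$. Suppose that a solution lies within distance $D$ of the starting point. We construct a deterministic projection method that finds, in $N$ evaluations, a feasible point with residual at most $C(LD/N+\epsilon)$. The constant $C$ is large but universal. The method needs neither $D$ nor $\epsilon$, and no error bound is assumed. For $\epsilon\le LD$, both terms are optimal for deterministic methods in infinite dimension. The result follows from a general multilevel scheme for maximal monotone operators, which also applies to fixed-point and splitting problems. Monotonicity cannot be weakened to the Minty condition: in $\ell^2$, for small $\epsilon/(LD)$, the best attainable residual is then of order $\sqrt{LD\epsilon}$, however many evaluations are made.

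**Key Words.** Variational inequalities, projection methods, nonvanishing perturbations, monotone operators, oracle complexity.

## 1. Introduction

Let $X$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. We consider the problem of finding $x\in X$ such that

$$\langle F(x),y-x\rangle\ge0,\qquad\forall y\in X. \tag{1}$$

Unless stated otherwise, $F:X\to\mathcal H$ is monotone and Lipschitz continuous,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in X. \tag{2}$$

The solution set $S$ is assumed to contain a point within distance $D$ of a given $x^0\in X$. The projection $[\cdot]^+$ onto $X$ is available, but an evaluation of $F$ at $x\in X$ returns only a vector $\tilde F(x)$ with

$$\|\tilde F(x)-F(x)\|\le\epsilon. \tag{3}$$

The errors need not vanish or cancel, and they may depend on the whole history of the computation. We measure accuracy by the residual

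$$R(x):=d\big(0,\;F(x)+N_X(x)\big),$$

where $N_X(x)$ is the normal cone. It equals $\|F(x)\|$ when $X=\mathcal H$, and it always dominates the norm of the natural residual $r(x):=x-[x-F(x)]^+$.

Solodov (Ref. 1) treated the case where $F$ is the gradient of a possibly nonconvex function bounded from below. He proved that every bounded sequence of a perturbed feasible descent method has an accumulation point at which $\|r\|$ is at most a constant times the perturbation level. He proposed extending the analysis to projection methods that have no descent property, such as those of Refs. 2 and 3.

The direct extension is false. Let $0<\epsilon\le LD$, identify $X=\Re^2$ with the complex plane, and take

$$F(x)=i\beta x,\qquad\beta=\sqrt{L\epsilon/D}. \tag{4}$$

An extragradient step (Ref. 4) with stepsize $\eta\le1/L$ multiplies $x$ by $1-i\eta\beta-\eta^2\beta^2$, whose modulus lies in $[1-\eta^2\beta^2,1]$. An error of norm at most $\eta\beta^2D\le\epsilon$ in the second evaluation can therefore keep the iterates on the circle $\|x\|=D$. Every accumulation point then has residual $\sqrt{LD\epsilon}$.

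We show that a different projection method restores the linear dependence, and does so at the best rate possible for exact data. With $N$ evaluations, it finds $x\in X$ such that

$$R(x)\le C\,(LD/N+\epsilon), \tag{5}$$

where $C$ is a universal constant. Many projection methods use monotonicity only through the Minty condition (see, e.g., Ref. 5),

$$\langle F(x),x-x^*\rangle\ge0,\qquad\forall x\in X,\ x^*\in S. \tag{6}$$

We also prove that, under (6) alone, no method in $\ell^2$ can improve on the order $\sqrt{LD\epsilon}$.

For $\epsilon=0$, the rate $LD/N$ is attained by Halpern-type and anchored methods (Refs. 6–9) and cannot be improved (Ref. 10). Analyses of inexact methods usually assume summable errors (Ref. 11) or relative error tests (Ref. 12). The residual estimates of Refs. 7, 13, and 14 need errors smaller than the target residual by a factor that grows with the number of iterations. Relative errors in strongly monotone problems are studied in Ref. 15. A bound linear in the bias is known for the dual gap function on bounded sets (Ref. 16), but it does not give a linear bound on the residual.

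The closest earlier technique is recursive regularization, developed for unbiased stochastic errors by Allen-Zhu (Ref. 17) and by Chen and Luo (Ref. 18). It solves about $\log(LD/\epsilon)$ regularized problems in succession. When it is adapted to (3), each stage contributes an error of order $\epsilon$, and the resulting bound is of order $\epsilon\log(LD/\epsilon)$. There is a real obstacle to removing this loss: a map that satisfies the monotonicity inequality up to errors of size $\epsilon$ may have no value smaller than a multiple of $\epsilon\sqrt{\log(LD/\epsilon)}$ (Proposition 4.2). We know of no published bound for (1)–(3) that is linear in $\epsilon$ with a universal constant and a dimension-independent number of evaluations.

Our method arranges the regularized problems in a weighted tree, so that the errors charged to different levels are orthogonal. Within one node, we use the ideas of relative errors, ergodic averaging, and enlargements from Refs. 12, 19, and 20.

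Section 2 presents the general scheme and its analysis. Section 3 derives (5) and further applications. Section 4 gives lower bounds, and Section 5 lists open questions.

As for notation, $d(x,Y)$ is the distance from $x$ to a set $Y$. For a maximal monotone operator $A$ and $\lambda>0$, the Yosida approximation $A_\lambda(z)$ is the unique $v$ with $v\in A(z-\lambda v)$. It exists by Minty's theorem; see Ref. 21.

## 2. Convergence Analysis of a Multilevel Scheme with Perturbations

In this section, $A$ is any maximal monotone operator on $\mathcal H$ that has a zero within distance $D$ of $x^0$. We begin with three standard facts.

**Lemma 2.1.** For all $z,\xi\in\mathcal H$ and $\lambda>0$:

(a) $\|A_\lambda(x^0)\|\le D/\lambda$;

(b) $\lambda\|A_\lambda(z)\|$ is nondecreasing in $\lambda$;

(c) $\|(A+\xi)_\lambda(z)-A_\lambda(z)\|\le\|\xi\|$.

**Proof.** Let $v=A_\lambda(z)$, $v'=A_{\lambda'}(z)$, $w=(A+\xi)_\lambda(z)$, and $0\in A(x^*)$. By monotonicity,

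$$\langle v,z-\lambda v-x^*\rangle\ge0,\qquad\langle v-v',\lambda v-\lambda'v'\rangle\le0,\qquad\langle w-\xi-v,w-v\rangle\le0.$$

The first and third inequalities give (a) and (c). The second gives $(\|v\|-\|v'\|)(\lambda\|v\|-\lambda'\|v'\|)\le0$, which implies (b). □

We access $A$ only through a subroutine. Given $\lambda$, a point $z$, and a guess $h$, it returns some $g$ with

$$\|g-A_\lambda(z)\|\le\theta\|h-A_\lambda(z)\|+\delta. \tag{7}$$

This asks only that $z-\lambda g$ be close in distance to the solution of the strongly monotone problem $0\in A(x)+(x-z)/\lambda$. Nothing is assumed about its residual.

Fix an exponent $s\in(0,1]$ and put $a:=500$. Choose, in this order:

- an integer $Q$ with $Q^s\ge320a$;
- $\rho:=1-(2Q-2)/(2Q-1)^2$;
- $p>0$ such that $1/p$ is an integer and $p^{s/2}\le1-\sqrt\rho$;
- an integer $n_0$ with $\alpha:=8Q^2\rho^{n_0}\le p/(108a)$;
- $\theta:=\sqrt{p/Q}/24$.

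These constants depend on $s$ only.

**Algorithm 2.1.** Let $0<\lambda_*\le\Lambda$. A *call* has data $(\lambda,z,h)$, a weight $\omega$, an integer ratio $q$, and one of two types. The algorithm consists of one averaging call with data $(\Lambda,x^0,0)$, weight $1$, and ratio $a$.

An averaging call is a *leaf* if

$$\lambda<(aQ/p)\lambda_*\qquad\text{or}\qquad 4a\,\omega<(\lambda/\Lambda)^s. \tag{8}$$

A leaf returns the output of the subroutine (7).

Every other call sets $m:=2q-1$ and $h_1:=h$. For $t=1,\dots,n$, it makes a child call with weight $\omega\pi_t$, ratio $q_t$, and data

$$\big(\lambda/q,\ \ z-(1-1/q)\lambda h_t,\ \ h_t\big).$$

It receives the output $g_t$ of the child and sets

$$h_{t+1}:=h_t+(g_t-h_t)/m.$$

At the end, it returns $g:=\sum_t\pi_tg_t$. The parameters depend on the type.

- *Averaging call.* Here $n=40m$ and $\pi_t=1/n$. The children are concentrating calls with $q_t=Q$.
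- *Concentrating call.* Here $n=n_0$, and the children are averaging calls. For $t<n$, take $\pi_t=p\rho^{n-t}$ and $q_t=a/p$. For the last child, take $\pi_n=1-\sum_{t<n}\pi_t$ and $q_n=a$.

The calls form a finite tree whose shape and weights are known in advance. Since $p\le(1-\sqrt\rho)^2$ and $\rho\ge3/4$, a concentrating call has $\sum_{t<n}\pi_t\le p/(1-\rho)\le1/2$. Hence, for such a call,

$$\pi_t\le\rho^{n-t}\le\min\{\pi_t/p,\ 2\pi_tq_t/a\},\qquad t=1,\dots,n. \tag{9}$$

The idea of the analysis is as follows. We compare each call with the operator $A+\xi$, where $\xi$ is the weighted mean of all errors made below that call. A call then pays only for the differences between its own mean error and those of its children. The weighted squares of these differences, summed over all levels, add up to at most the mean squared error. Averaging calls keep inaccuracies from growing on the way up the tree. Concentrating calls put almost all of their weight on one child, so that the second test in (8) removes most of the work and at most half of the weight.

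We write $\lambda_u,z_u,h_u,\omega_u,q_u,g_u$ for the quantities belonging to a call $u$.

**Theorem 2.1.** For every $s\in(0,1]$, there is a constant $C_s$ with the following property. If the subroutine satisfies (7), then all leaves of Algorithm 2.1 have $\lambda_u\in[\lambda_*,\Lambda]$, and:

(i) $\displaystyle\sum_{u\text{ leaf}}\lambda_u^s\le C_s\Lambda^s$;

(ii) $\displaystyle\min_{u\text{ leaf}}\|A_{\lambda_*}(z_u)\|\le C_s(D/\Lambda+\delta)$.

**Proof.** Denote the root by $o$, and call a node *inner* if it is not a leaf. The weights of the leaves sum to $1$. Two consecutive levels reduce $\lambda$ by a factor of at most $aQ/p$, so (8) gives $\lambda_u\ge\lambda_*$ for all $u$.

*Step 1. Size of the tree.* A leaf $u\ne o$ has a grandparent $v$ that fails both tests in (8). An averaging call has at most $80a/p$ children, and a concentrating call has $\pi_t\ge p\rho^{n_0}$. Therefore,

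$$(\lambda_u/\Lambda)^s\le4a\,\omega_v\le320a^2p^{-2}\rho^{-n_0}\omega_u.$$

Summation proves (i), which is trivial if $o$ is a leaf.

For an averaging call, put $\Psi_u:=(\omega_u\lambda_u^sq_u^{1-s})^{1/2}$. If $u$ is inner, it has $n\le80q_u$ children. With $\pi_t,q_t$ denoting the parameters of a concentrating call, the sum of $\Psi$ over the grandchildren of $u$ is

$$\Psi_u\Big(\frac{n}{q_uQ^s}\Big)^{1/2}\sum_t(\pi_tq_t^{1-s})^{1/2}\le\Psi_u\Big(\frac{80a}{Q^s}\Big)^{1/2}\Big(1+\frac{p^{s/2}}{1-\sqrt\rho}\Big)\le\Psi_u.$$

Thus $\sum_{u\text{ leaf}}\Psi_u\le\Psi_o\le(a\Lambda^s)^{1/2}$. A leaf satisfying the second test in (8) has $\omega_u\le\Psi_u/[2(a\Lambda^s)^{1/2}]$, so these leaves have total weight at most $1/2$. It follows that

$$\sum\{\omega_u:\ u\text{ is a leaf and }\lambda_u<(aQ/p)\lambda_*\}\ge1/2. \tag{10}$$

*Step 2. Mean errors and defects.* For a leaf, set $\xi_u:=g_u-A_{\lambda_u}(z_u)$. For an inner node with children indexed by $t$, set

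$$\xi_u:=\sum_t\pi_t\xi_t,\qquad\zeta_t:=\xi_t-\xi_u,\qquad\sigma_u^2:=\sum_t\pi_t\|\zeta_t\|^2.$$

Applying the identity $\sum_t\pi_t\|\xi_t\|^2=\|\xi_u\|^2+\sigma_u^2$ throughout the tree gives

$$\Xi:=\sum_{u\text{ leaf}}\omega_u\|\xi_u\|^2=\|\xi_o\|^2+\sum_{u\text{ inner}}\omega_u\sigma_u^2. \tag{11}$$

For every call, define

$$w_u:=(A+\xi_u)_{\lambda_u}(z_u),\qquad d_u:=\|h_u-w_u\|,$$

and the defect

$$b_u:=\sup\Big\{\|g_u-w\|^2-2\Big\langle g_u-w,\frac{z_u-y}{\lambda_u}-w\Big\rangle:\ w\in A(y)+\xi_u\Big\}.$$

The pair $(y,w)=(z_u-\lambda_uw_u,w_u)$ shows that

$$\|g_u-w_u\|^2\le b_u. \tag{12}$$

At a leaf, monotonicity gives $\langle g_u-w,\,z_u-\lambda_u(g_u-\xi_u)-y\rangle\ge0$. The expression in the supremum is then at most $2\langle g_u-w,\xi_u\rangle-\|g_u-w\|^2$, so

$$b_u\le\|\xi_u\|^2\qquad\text{for every leaf }u. \tag{13}$$

The estimates in Steps 4 and 5 show, by induction from the leaves, that all defects are finite.

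*Step 3. One iteration of an inner call.* Fix an inner node $u$ with ratio $q$, and a pair with $w\in A(y)+\xi_u$. Put

$$G_t:=g_t-w,\qquad H_t:=h_t-w,\qquad G:=g_u-w,\qquad P:=(z_u-y)/\lambda_u-w.$$

The pair $(y,w+\zeta_t)$ is admissible in the definition of $b_t$, and $(z_t-y)/\lambda_t=w+qP-(q-1)H_t$. Substituting this gives

$$\|G_t\|^2+2(q-1)\langle G_t-\zeta_t,H_t\rangle\le2q\langle G_t-\zeta_t,P\rangle+\|\zeta_t\|^2+b_t. \tag{14}$$

Multiply (14) by $2$. Then use $mH_{t+1}=(m-1)H_t+G_t$, the identity $m-1=2(q-1)$, and $2\langle\zeta_t,H_t\rangle\le\|\zeta_t\|^2+\|H_t\|^2$. The result is

$$m^2\big(\|H_{t+1}\|^2-\|H_t\|^2\big)+m\|H_t\|^2+\|G_t\|^2\le4q\langle G_t-\zeta_t,P\rangle+2q\|\zeta_t\|^2+2b_t. \tag{15}$$

For the pair used in (12), we have $P=0$ and $\|H_1\|=d_u$. We call this the *central pair* and put

$$e_t:=\|h_t-w_u\|^2+\|g_t-w_u\|^2,\qquad E_u:=\sum_t\pi_te_t.$$

By the triangle inequality and (12) for the child $t$,

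$$d_t^2\le3(e_t+b_t). \tag{16}$$

*Step 4. Averaging calls.* For an inner averaging call, put

$$\nu_u:=2\sigma_u^2+(2/q_u)\sum_t\pi_tb_t,\qquad\bar h:=\sum_t\pi_th_t.$$

Average (15) over $t$ for the central pair. Since $n=40m$,

$$\sum_t\pi_t\big(m\|h_t-w_u\|^2+\|g_t-w_u\|^2\big)\le md_u^2/40+q\nu_u.$$

As $q\le m\le2q$, this implies

$$E_u\le q_u(d_u^2+\nu_u),\qquad\|\bar h-h_1\|^2\le(41/20)d_u^2+2\nu_u. \tag{17}$$

Now average (15) for an arbitrary pair. Let $\Delta:=g_u-\bar h$ and $\bar H:=\bar h-w$. The update rule gives $H_{n+1}=H_1+40\Delta$. Using $\sum_t\pi_t\zeta_t=0$ and convexity of the squared norm, we obtain

$$m\langle\Delta,2H_1+40\Delta\rangle+m\|\bar H\|^2+\|G\|^2\le4q\langle G,P\rangle+q\nu_u.$$

Substitute $\|\bar H\|^2=\|G\|^2-\langle\Delta,2\bar H+\Delta\rangle$ and $m+1=2q$. Then

$$2q\big(\|G\|^2-2\langle G,P\rangle\big)\le m\big(2\langle\Delta,\bar h-h_1\rangle-39\|\Delta\|^2\big)+q\nu_u\le\frac{2q}{39}\|\bar h-h_1\|^2+q\nu_u.$$

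The right-hand side does not depend on the pair. Taking the supremum and using (17) gives

$$b_u\le d_u^2/15+\nu_u. \tag{18}$$

For a leaf, we set $\nu_u:=\|\xi_u\|^2$. By (13), inequality (18) then holds for every averaging call.

*Step 5. Concentrating calls.* The children of a concentrating call satisfy both (16) and (18). Consequently,

$$b_t\le(e_t+5\nu_t)/4,\qquad d_t^2\le4(e_t+\nu_t). \tag{19}$$

Insert the first bound in (15) for the central pair. Since $q=Q$ and $\rho m^2=m^2-m+1$,

$$m^2\big(\|H_{t+1}\|^2-\rho\|H_t\|^2\big)+e_t/2\le2Q\|\zeta_t\|^2+3\nu_t.$$

Multiply by $2\rho^{n-t}$ and sum over $t$. The first terms telescope, and (9) gives

$$E_u\le\alpha d_u^2+(4Q/p)\sigma_u^2+12\sum_t\pi_t(q_t/a)\nu_t. \tag{20}$$

To bound $b_u$, take an arbitrary pair and use in (14) the inequality

$$2\langle G_t-\zeta_t,H_t\rangle\ge\|G_t-\zeta_t\|^2-\|g_t-h_t-\zeta_t\|^2.$$

Both $G_t$ and $G_t-\zeta_t$ have $\pi$-weighted mean $G$. Averaging therefore yields

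$$q\big(\|G\|^2-2\langle G,P\rangle\big)\le(q-1)\sum_t\pi_t\|g_t-h_t-\zeta_t\|^2+\sigma_u^2+\sum_t\pi_tb_t.$$

Since $\|g_t-h_t-\zeta_t\|^2\le3(e_t+\|\zeta_t\|^2)$, we conclude from (19) that

$$b_u\le4\Big(E_u+\sigma_u^2+\sum_t\pi_t\nu_t\Big). \tag{21}$$

*Step 6. Summation over the tree.* Let $I_0$ be the set of averaging calls, including the leaves, and let $I_1$ be the set of concentrating calls. Put $E_u:=0$ at leaves. For $j=0,1$, define

$$\mathcal D_j:=\sum_{u\in I_j}\omega_ud_u^2,\qquad\mathcal E_j:=\sum_{u\in I_j}\omega_uE_u,$$

and let

$$\mathcal B:=\sum_{u\in I_1}\omega_ub_u,\qquad\mathcal V:=\sum_{u\in I_0}\omega_u\frac{q_u}{a}\nu_u,\qquad U:=\mathcal E_1+\mathcal V+\Xi+d_o^2.$$

On $I_0$, we have $a\le q_u\le a/p$. With the help of (11), the relations (21), (19), (17), and (16) give, in turn,

$$\mathcal B\le4U,\qquad\mathcal D_0\le4U,\qquad\mathcal E_0\le5(a/p)U,\qquad\mathcal D_1\le3(\mathcal E_0+\mathcal B)\le27(a/p)U. \tag{22}$$

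The definition of $\nu_u$, inequality (20), and the choice of $\alpha$ give

$$\mathcal V\le3\Xi/p+2\mathcal B/a\le3\Xi/p+8U/a,\qquad\mathcal E_1\le U/4+(4Q/p)\Xi+12\mathcal V.$$

Hence

$$U\le(1/4+104/a)U+(4Q+40)\Xi/p+d_o^2,$$

where $1/4+104/a<1/2$. Since $h_o=0$, Lemma 2.1 and (11) show that $d_o=\|w_o\|\le D/\Lambda+\sqrt\Xi$. Therefore,

$$U\le4D^2/\Lambda^2+(9Q/p)\,\Xi. \tag{23}$$

At a leaf, (7) and Lemma 2.1(c) give $\|\xi_u\|\le\theta(d_u+\|\xi_u\|)+\delta$, so $\|\xi_u\|\le2\theta d_u+2\delta$. By (22), $\Xi\le32\theta^2U+8\delta^2$. Because $32\theta^2\cdot9Q/p=1/2$, inequality (23) becomes

$$U\le8D^2/\Lambda^2+144(Q/p)\delta^2. \tag{24}$$

*Step 7. Conclusion.* The outputs satisfy $g_u=\sum_t\pi_tg_t$, and $\sum_t\pi_t\|g_t-g_u\|^2\le E_u$. By (12) and (18), $\|g_o\|\le d_o+\sqrt{b_o}\le2\sqrt U$. The argument that gave (11) now gives

$$\sum_{u\text{ leaf}}\omega_u\|g_u\|^2\le\|g_o\|^2+\mathcal E_0+\mathcal E_1\le5(a/p+1)U.$$

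At a leaf, $A_{\lambda_u}(z_u)=g_u-\xi_u$, so

$$\sum_{u\text{ leaf}}\omega_u\|A_{\lambda_u}(z_u)\|^2\le(10a/p+12)U.$$

By (10), some leaf with $\lambda_u<(aQ/p)\lambda_*$ satisfies $\|A_{\lambda_u}(z_u)\|^2\le(20a/p+24)U$. For this leaf, Lemma 2.1(b) gives $\|A_{\lambda_*}(z_u)\|\le(aQ/p)\|A_{\lambda_u}(z_u)\|$. Assertion (ii) now follows from (24). □

**Remark 2.1.** Suppose that the subroutine costs $(\lambda/\lambda_*)^s$ operations. By (i), the whole scheme costs a constant multiple of one subproblem with parameter $\Lambda$. Neither this constant nor the one in (ii) depends on the number of levels.

## 3. Applications

We now supply the subroutine (7) and draw the consequences.

**3.1. Monotone Variational Inequalities.** We need two familiar properties of projections.

**Lemma 3.1.** Let $x,x^*\in X$.

(a) See Ref. 22, Lemma 3.1. If $y=[x-v]^+$ and $x'=[x-v']^+$, then

$$\|x'-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2+\|v-v'\|^2-2\langle v',y-x^*\rangle.$$

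(b) If $F$ is $L$-Lipschitz, (3) holds, and $y=[x-\eta\tilde F(x)]^+$ with $\eta>0$, then

$$R(y)\le(L+1/\eta)\|x-y\|+\epsilon.$$

Part (b) holds because $(x-y)/\eta-\tilde F(x)\in N_X(y)$.

The next theorem allows $F$ to contain a gradient part, on which the rate is faster. Estimate (5) is the case $f=0$, $L_0=0$.

**Theorem 3.1.** Let $F=\nabla f+M$ on $X$, where $f$ is convex with $L_0$-Lipschitz gradient, $M$ is monotone and $L_1$-Lipschitz, and $L:=L_0+L_1>0$. Suppose that (1) has a solution within distance $D$ of $x^0$, and that $\nabla f$ and $M$ can each be evaluated with error at most $\epsilon$.

For every $N\ge1$, there is a deterministic method that evaluates $\nabla f$ and $M$ at most $N$ times each, at points of $X$, and returns $x\in X$ with

$$R(x)\le C\Big(\frac{L_0D}{N^2}+\frac{L_1D}{N}+\epsilon\Big).$$

The constant $C$ is universal, and the parameters of the method depend only on $N,L_0,L_1$.

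**Proof.** Let $A:=F+N_X$. For $\lambda L<1$, the map $x\mapsto[z-\lambda F(x)]^+$ is a contraction of $X$. Thus $I+\lambda A$ is onto, and $A$ is maximal monotone. We use Theorem 2.1 with $s=1/2$ and $\lambda_*=1/L$.

For the subroutine, we take the accelerated extragradient method of Ref. 23. Given $(\lambda,z,h)$, put

$$\Gamma:=\lambda/\theta^2,\qquad L':=L_0+1/\lambda,\qquad T:=\big\lceil6L_1\Gamma+4\sqrt{L'\Gamma}\,\big\rceil,$$

$$\gamma_t:=\frac{2t\Gamma}{T(T+1)},\qquad\Gamma_t:=\sum_{i=1}^t\gamma_i.$$

For $1\le t\le T$, we have $\gamma_t\le2\Gamma/T$ and $\gamma_t^2/\Gamma_t\le4\Gamma/T^2$. Hence

$$2L_1^2\gamma_t^2+L'\gamma_t^2/\Gamma_t\le1/2. \tag{25}$$

Start with $x_0=\bar y_0=[z-\lambda h]^+$. For $t=1,\dots,T$, compute

$$\begin{aligned}
c_t&=(\Gamma_{t-1}\bar y_{t-1}+\gamma_tx_{t-1})/\Gamma_t,\\
v_t&=\tilde\nabla f(c_t)+(c_t-z)/\lambda,\\
y_t&=[x_{t-1}-\gamma_t(v_t+\tilde M(x_{t-1}))]^+,\\
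x_t&=[x_{t-1}-\gamma_t(v_t+\tilde M(y_t))]^+,\\
\bar y_t&=(\Gamma_{t-1}\bar y_{t-1}+\gamma_ty_t)/\Gamma_t.
\end{aligned}$$

Return $g=(z-\bar y_T)/\lambda$.

To verify (7), let $\hat x:=z-\lambda A_\lambda(z)$ and

$$\psi(x):=f(x)+\|x-z\|^2/(2\lambda)+\langle M(\hat x),x\rangle+\text{const},$$

with the constant chosen so that $\psi(\hat x)=0$. The point $\hat x$ minimizes $\psi$ on $X$, so $\psi(x)\ge\|x-\hat x\|^2/(2\lambda)$ on $X$.

Note that $\bar y_t-c_t=(\gamma_t/\Gamma_t)(y_t-x_{t-1})$. The descent lemma at $c_t$, followed by convexity of $\psi$, gives

$$\Gamma_t\psi(\bar y_t)\le\Gamma_{t-1}\psi(\bar y_{t-1})+\gamma_t\langle\nabla\psi(c_t),y_t-\hat x\rangle+\frac{L'\gamma_t^2}{2\Gamma_t}\|y_t-x_{t-1}\|^2.$$

The assumptions on $M$ and on the errors give

$$\langle v_t+\tilde M(y_t),y_t-\hat x\rangle\ge\langle\nabla\psi(c_t),y_t-\hat x\rangle-2\epsilon\|y_t-\hat x\|,$$

$$\|\tilde M(y_t)-\tilde M(x_{t-1})\|^2\le2L_1^2\|y_t-x_{t-1}\|^2+8\epsilon^2.$$

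Let $V_t:=\|x_t-\hat x\|^2+2\Gamma_t\psi(\bar y_t)$. Combining these three inequalities with Lemma 3.1(a) and (25), we get

$$\begin{aligned}
V_t&\le V_{t-1}-\tfrac12\|y_t-x_{t-1}\|^2+8\gamma_t^2\epsilon^2+4\gamma_t\epsilon\|y_t-\hat x\|\\
&\le V_{t-1}+4\gamma_t\epsilon\sqrt{V_{t-1}}+16\gamma_t^2\epsilon^2\le\big(\sqrt{V_{t-1}}+4\gamma_t\epsilon\big)^2.
\end{aligned}$$

Since $\Gamma_T=\Gamma$, it follows that

$$\|\bar y_T-\hat x\|/\theta\le\sqrt{V_T}\le\lambda\|h-A_\lambda(z)\|+4\lambda\epsilon/\theta^2.$$

This is (7) with $\delta=4\epsilon/\theta$.

Now let $k\ge1$ be an integer, and run Algorithm 2.1 with

$$\Lambda:=(L_0/k^2+L_1/k)^{-1}.$$

Then $1\le L\Lambda\le k^2$ and $L_1\Lambda\le k$. Since $L\lambda_u\ge1$, a leaf needs at most a constant times

$$\sqrt{L\lambda_u}+L_1\lambda_u\le2k(\lambda_u/\Lambda)^{1/2}$$

evaluations. The same bound covers one further evaluation per leaf. By Theorem 2.1(i), the total is at most $C'k$ for a universal $C'$.

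It remains to select the output. For each leaf, compute

$$y_u:=[z_u]^+,\qquad x_u:=[y_u-\tilde F(y_u)/L]^+,$$

where $\tilde F=\tilde\nabla f+\tilde M$ has error at most $2\epsilon$. Return an $x_u$ for which $\|x_u-y_u\|$ is smallest.

For any leaf, let $v:=A_{1/L}(z_u)$ and $\hat x:=z_u-v/L$, so that $\hat x=[z_u-F(\hat x)/L]^+$. Both $\|y_u-z_u\|$ and $\|y_u-\hat x\|$ are at most $\|v\|/L$. Hence $L\|x_u-\hat x\|\le2\|v\|+2\epsilon$ and $L\|x_u-y_u\|\le3\|v\|+2\epsilon$. By Lemma 3.1(b) and Theorem 2.1(ii), the output satisfies

$$R(x)\le6\min_u\|A_{1/L}(z_u)\|+6\epsilon\le6C_{1/2}(D/\Lambda+4\epsilon/\theta)+6\epsilon.$$

If $N\ge C'$, take $k=\lfloor N/C'\rfloor$. If $N<C'$, apply only the selection step, with $z_u=x^0$. Lemma 2.1(a) then gives $R(x)\le6LD+6\epsilon$, which suffices. □

**3.2. Problems with an Error Bound.** Assume (2), (3), and the local error bound used in Refs. 1 and 3,

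$$d(x,S)\le\mu\|r(x)\|\qquad\text{for all }x\in X\text{ with }\|r(x)\|\le\tau.$$

Suppose that $R(x^0)\le\tau$ and $2C\epsilon\le\tau$, with $C$ as in (5). Let $x^{i+1}$ be the output of the method started at $x^i$ with $N=\lceil2CL\mu\rceil$. By induction, $R(x^{i+1})\le R(x^i)/2+C\epsilon\le\tau$. Therefore,

$$R(x^i)\le2^{-i}\tau+2C\epsilon,\qquad d(x^i,S)\le\mu(2^{-i}\tau+2C\epsilon).$$

All accumulation points lie within $2C\mu\epsilon$ of $S$. In example (4), where $\mu=1/\beta$, the extragradient iterates stay at distance $L\mu^2\epsilon$.

**3.3. Fixed-Point and Splitting Methods.** Let $T:\mathcal H\to\mathcal H$ be nonexpansive, with a fixed point within distance $D$ of $x^0$, and suppose that $T$ is computed with error at most $\epsilon$. The map $I-T$ is monotone and $2$-Lipschitz. By (5), $N$ evaluations produce $x$ with

$$\|x-T(x)\|\le C(2D/N+\epsilon).$$

This applies to the resolvent of any maximal monotone operator, and so to proximal subproblems solved to a fixed accuracy in distance. It also applies to the Douglas–Rachford map $T=I-J_2+J_1(2J_2-I)$ of two resolvents $J_1,J_2$ (Ref. 24). If each resolvent is computed with error at most $\epsilon$, then $T$ is computed with error at most $4\epsilon$.

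## 4. Lower Bounds

In the constructions of this section, $X=\ell^2$ and $x^0=0$. A method may know $L,D,\epsilon$ and may choose its evaluation points and its output by any rule.

**4.1. Optimality of the Estimate.** The first half of the next proof is the known construction for exact data (Ref. 10).

**Proposition 4.1.** Let $0\le\epsilon\le LD$. For every deterministic method making $N$ evaluations, there is a problem satisfying (2) and (3), with a solution of norm $D$, on which the output $x$ has

$$R(x)\ge\max\{LD/(N+1),\ \epsilon\}.$$

**Proof.** For orthonormal $e_0,\dots,e_N$, let $W$ be the isometry with $We_i=e_{i+1}$ for $i<N$ and $We_N=-e_0$ that fixes their orthogonal complement. Put

$$F(x):=(L/2)(x-Wx-ce_0),\qquad c:=2D/\sqrt{N+1}.$$

This map satisfies (2) and vanishes at $(c/2)\sum_ie_i$, a vector of norm $D$. Count the output as point number $N+1$, and choose $e_{k-1}$ orthogonal to the first $k$ points of the method. This is consistent, since the $k$th answer then involves only $e_0,\dots,e_{k-1}$. At the output, $\langle F(x),\sum_ie_i\rangle=-Lc/2$, so $\|F(x)\|\ge LD/(N+1)$.

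For the second term, let $e$ be a unit vector and let $\chi$ be the projection of $\Re$ onto $[-1,1]$. The maps $F_\pm(x):=\epsilon\chi(\langle x,e\rangle/D\mp1)e$ satisfy (2) and vanish at $\pm De$. The answer $0$ is always admissible for both, and at every point one of them has norm $\epsilon$. □

**4.2. Operators Satisfying the Minty Condition.** Benyamini and Sternfeld (Ref. 25) proved that the closed unit ball of an infinite-dimensional normed space has a Lipschitz retraction onto its unit sphere. Composing it with the projection onto the ball, we obtain a map $\Phi:\ell^2\to\ell^2$ with a universal Lipschitz constant $\kappa$ such that

$$\|\Phi(x)\|=1\ \text{ for all }x,\qquad\Phi(x)=x/\|x\|\ \text{ for }\|x\|\ge1. \tag{26}$$

**Theorem 4.1.** Consider $L$-Lipschitz operators that satisfy (3) and (6) and for which (1) has a solution within distance $D$ of $x^0$.

(i) For any $X$ and $0<\epsilon\le LD$, the extragradient method finds $x$ with $R(x)\le30\sqrt{LD\epsilon}$ in $\lceil LD/\epsilon\rceil$ iterations.

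(ii) There is a universal $c>0$ such that the following holds for $0<\epsilon\le cLD$. For every deterministic or randomized method that makes finitely many evaluations, there is such a problem on $\ell^2$, with a unique solution, on which the output has $R(x)\ge\sqrt{cLD\epsilon}$ with probability at least $1/2$.

**Proof.** (i) Let $\eta=1/(2L)$, $y^i=[x^i-\eta\tilde F(x^i)]^+$, and $x^{i+1}=[x^i-\eta\tilde F(y^i)]^+$. Take $x^*\in S$ with $\|x^0-x^*\|\le D$. By Lemma 3.1(a) and (6),

$$\begin{aligned}
\|x^{i+1}-x^*\|^2&\le\|x^i-x^*\|^2-\tfrac12\|x^i-y^i\|^2+8\eta^2\epsilon^2+2\eta\epsilon\|y^i-x^*\|\\
&\le\big(\|x^i-x^*\|+2\epsilon/L\big)^2-\tfrac14\|x^i-y^i\|^2.
\end{aligned}$$

Thus $\|x^i-x^*\|+2\epsilon/L\le5D$ for $i<k:=\lceil LD/\epsilon\rceil$. Summation gives

$$\tfrac14\min_{i<k}\|x^i-y^i\|^2\le D^2/k+20D\epsilon/L\le21D\epsilon/L.$$

Return the corresponding $y^i$ and apply Lemma 3.1(b).

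(ii) Let $c:=1/[20(2\kappa+5)]$. After rescaling $x$ and $F$, we may assume that $L=2\kappa+5$, $D\ge10$, and $\epsilon=5/D$. Then $\sqrt{cLD\epsilon}=1/2$.

For a unit vector $e$, let $v(x)$ be the projection of $x-De$ onto the unit ball, and define

$$F_e(x):=\|v(x)\|^2\Phi(x)+\big(\max\{0,-\langle\Phi(x),v(x)\rangle\}+1/D\big)v(x).$$

The two terms have Lipschitz constants at most $\kappa+2$ and $\kappa+3$. Moreover, $\langle F_e(x),v(x)\rangle\ge\|v(x)\|^2/D$. Hence $De$ is the only zero of $F_e$, and (6) holds.

Suppose that

$$|\langle x,e\rangle|\le1,\qquad|\langle\Phi(x),e\rangle|\le1/D. \tag{27}$$

Then $\|x-De\|\ge D/2$, and (26) gives $\langle\Phi(x),x-De\rangle\ge-2$. It follows that $\|F_e(x)-\Phi(x)\|\le5/D=\epsilon$ and $\|F_e(x)\|\ge1/2$.

Let $\tilde F_e(x):=\Phi(x)$ when (27) holds, and $\tilde F_e(x):=F_e(x)$ otherwise. This satisfies (3). Run the method with the answers $\Phi(x)$. It produces finitely many points, including the output, and the standard basis vectors of $\ell^2$ tend weakly to zero. By dominated convergence, some basis vector $e$ satisfies (27) at all of these points with probability at least $1/2$. On that event, the run coincides with the run for $\tilde F_e$, and the output has residual at least $1/2$. □

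**4.3. Approximately Monotone Operators.** By (2) and (3), computed values satisfy the monotonicity inequality up to the term $2\epsilon\|x-y\|$. This weaker property does not suffice for a linear bound, even together with Lipschitz continuity and coercivity.

**Proposition 4.2.** Let $J\ge1$ be an integer and $LD/\epsilon=2^{J+2}$. There is an $L$-Lipschitz map $B$ on $\ell^2$ such that $\langle B(x),x\rangle>0$ for $\|x\|\ge D$ and, for all $x,y$,

$$\langle B(x)-B(y),x-y\rangle\ge-2\epsilon\|x-y\|,\qquad\|B(x)\|=\epsilon\sqrt J/(\kappa+4).$$

**Proof.** We may take $L=\epsilon=1$. Identify $\ell^2$ with $(\ell^2)^J$, and let

$$B(x):=(\kappa+4)^{-1}\big(\Phi(2^{-j}x_j)\big)_{j=1}^J.$$

The Lipschitz bound and the value of the norm are immediate. By (26), $\langle\Phi(v),v\rangle\ge\|v\|-2$, so $(\kappa+4)\langle B(x),x\rangle>\|x\|-2^{J+2}$. The same inequality and the Lipschitz bound give

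$$\langle\Phi(v)-\Phi(v'),v-v'\rangle\ge-\min\{4,\ \kappa\|v-v'\|^2\}.$$

With $t=\|x-y\|$, we conclude that

$$(\kappa+4)\langle B(x)-B(y),x-y\rangle\ge-\sum_{2^j\le t}2^{j+2}-\sum_{2^j>t}\kappa t^22^{-j}\ge-(8+2\kappa)t.\qquad\square$$

The proof of Theorem 2.1 avoids this obstacle through (11). There, each computed value has one error vector, and all levels of the tree share it.

## 5. Concluding Remarks

For monotone Lipschitz variational inequalities, the linear dependence on the perturbation level known for descent methods can be attained together with the optimal rate $LD/N$. Under the Minty condition alone, in infinite dimension, the square-root accuracy of the extragradient method is the best possible.

The constants in our construction are very large. Algorithm 2.1 determines the order of the attainable accuracy but is not proposed for computation, and a method satisfying (5) with a moderate constant would be valuable. We also leave open the attainable residual for pseudomonotone operators, which lie between the two classes treated here.

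## References

1. SOLODOV, M. V., *Convergence Analysis of Perturbed Feasible Descent Methods*, Journal of Optimization Theory and Applications, Vol. 93, pp. 337–353, 1997.
2. SOLODOV, M. V., and TSENG, P., *Modified Projection-Type Methods for Monotone Variational Inequalities*, SIAM Journal on Control and Optimization, Vol. 34, pp. 1814–1830, 1996.
3. TSENG, P., *On Linear Convergence of Iterative Methods for the Variational Inequality Problem*, Journal of Computational and Applied Mathematics, Vol. 60, pp. 237–252, 1995.
4. KORPELEVICH, G. M., *The Extragradient Method for Finding Saddle Points and Other Problems*, Matecon, Vol. 12, pp. 747–756, 1976.
5. SOLODOV, M. V., and SVAITER, B. F., *A New Projection Method for Variational Inequality Problems*, SIAM Journal on Control and Optimization, Vol. 37, pp. 765–776, 1999.
6. LIEDER, F., *On the Convergence Rate of the Halpern-Iteration*, Optimization Letters, Vol. 15, pp. 405–418, 2021.
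7. DIAKONIKOLAS, J., *Halpern Iteration for Near-Optimal and Parameter-Free Monotone Inclusion and Strong Solutions to Variational Inequalities*, Conference on Learning Theory, 2020.
8. YOON, T., and RYU, E. K., *Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm*, International Conference on Machine Learning, 2021.
9. CAI, Y., OIKONOMOU, A., and ZHENG, W., *Accelerated Algorithms for Constrained Nonconvex-Nonconcave Min-Max Optimization and Comonotone Inclusion*, International Conference on Machine Learning, 2024.
10. PARK, J., and RYU, E. K., *Exact Optimal Accelerated Complexity for Fixed-Point Iterations*, International Conference on Machine Learning, 2022.
11. ROCKAFELLAR, R. T., *Monotone Operators and the Proximal Point Algorithm*, SIAM Journal on Control and Optimization, Vol. 14, pp. 877–898, 1976.
12. SOLODOV, M. V., and SVAITER, B. F., *A Hybrid Approximate Extragradient-Proximal Point Algorithm Using the Enlargement of a Maximal Monotone Operator*, Set-Valued Analysis, Vol. 7, pp. 323–345, 1999.
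13. BRAVO, M., COMINETTI, R., and PAVEZ-SIGNÉ, M., *Rates of Convergence for Inexact Krasnosel'skii–Mann Iterations in Banach Spaces*, Mathematical Programming, Vol. 175, pp. 241–262, 2019.
14. ALACAOGLU, A., KIM, D., and WRIGHT, S. J., *Revisiting Inexact Fixed-Point Iterations for Min-Max Problems: Stochasticity and Structured Nonconvexity*, arXiv:2402.05071, 2024.
15. VASIN, A., KRIVCHENKO, V., KOVALEV, D., et al., *On Solving Minimization and Min-Max Problems by First-Order Methods with Relative Error in Gradients*, arXiv:2503.06628, 2025.
16. JUDITSKY, A., NEMIROVSKI, A., and TAUVEL, C., *Solving Variational Inequalities with Stochastic Mirror-Prox Algorithm*, Stochastic Systems, Vol. 1, pp. 17–58, 2011.
17. ALLEN-ZHU, Z., *How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD*, Advances in Neural Information Processing Systems, Vol. 31, 2018.
18. CHEN, L., and LUO, L., *Near-Optimal Algorithms for Making the Gradient Small in Stochastic Minimax Optimization*, Journal of Machine Learning Research, Vol. 25, 2024.
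19. MONTEIRO, R. D. C., and SVAITER, B. F., *On the Complexity of the Hybrid Proximal Extragradient Method for the Iterates and the Ergodic Mean*, SIAM Journal on Optimization, Vol. 20, pp. 2755–2787, 2010.
20. BURACHIK, R. S., IUSEM, A. N., and SVAITER, B. F., *Enlargement of Monotone Operators with Applications to Variational Inequalities*, Set-Valued Analysis, Vol. 5, pp. 159–180, 1997.
21. BAUSCHKE, H. H., and COMBETTES, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd Edition, Springer, Cham, Switzerland, 2017.
22. NEMIROVSKI, A., *Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems*, SIAM Journal on Optimization, Vol. 15, pp. 229–251, 2004.
23. CHEN, Y., LAN, G., and OUYANG, Y., *Accelerated Schemes for a Class of Variational Inequalities*, Mathematical Programming, Vol. 165, pp. 113–149, 2017.
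24. ECKSTEIN, J., and BERTSEKAS, D. P., *On the Douglas–Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators*, Mathematical Programming, Vol. 55, pp. 293–318, 1992.
25. BENYAMINI, Y., and STERNFELD, Y., *Spheres in Infinite-Dimensional Normed Spaces Are Lipschitz Contractible*, Proceedings of the American Mathematical Society, Vol. 88, pp. 439–445, 1983.
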